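# A short proof of a Donsker theorem for conditionally empirical measures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bobbia, Dombry and Varron proved a Donsker theorem for random measures that become empirical measures once an auxiliary random variable is fixed. They assume that this variable converges in law, that the sampling law depends on it in a suitably continuous way, and that the indexing class is pointwise measurable, with a finite uniform entropy integral and an asymptotically uniformly square integrable envelope. We give a short proof, in which a Lindeberg condition on the envelope suffices. The main step is to adjoin to the class of increments their truncated squares. A single chaining bound then controls its own random radius, and no Glivenko–Cantelli theorem is needed.

## 1 Introduction and results

Fix a measurable space $(\mathfrak X,\mathcal X)$. For a probability measure $Q$ on it, a function $f$, and a real map $\psi$ on a class $\mathcal H$ of functions, write

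$$Q(f):=\int f\,dQ,\qquad \|f\|_{Q,2}:=Q(f^2)^{1/2},\qquad \|\psi\|_{\mathcal H}:=\sup_{h\in\mathcal H}|\psi(h)|.$$

Sets of probability measures carry the $\sigma$-algebra generated by the maps $Q\mapsto Q(f)$, with $f$ bounded and measurable.

Following Dudley [4], Koltchinskii [7] and Pollard [8] proved the central limit theorem for empirical processes under a uniform entropy condition. Sheehy and Wellner [11] allowed the sampling law to vary with the sample size, as it does for the local empirical processes of Einmahl and Mason [5]. When observations are selected by a data-driven threshold or by a nearest neighbor rule, the sampling law is itself random. Bobbia, Dombry and Varron [1] introduced a model for this situation. Their main result, on which their applications rest, is a Donsker theorem [1, Theorem 2]. Related theorems are due to Varron [14, 15] for randomly weighted measures, and to Portier [9] for nearest neighbors under a bracketing condition.

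Proofs under uniform entropy share one obstacle. Chaining bounds the oscillation of the process in terms of the *empirical* $L^2$ radius of a class of increments, whereas the assumptions control only the *true* radius. The usual remedy is a second argument, which proves a uniform law of large numbers for the squared increments. Here we instead enlarge the class before chaining, which at most doubles its covering numbers. The oscillation and the empirical radius then satisfy two linear inequalities, and substituting one into the other removes the obstacle. We first recall the setting of [1].

### 1.1 The probabilistic model

Let $(E,d)$ be a separable metric space and $(\mathbf P_u)_{u\in E}$ a Markov kernel from $E$ to $\mathfrak X$. For each $n$, let $\mathbf U_n$ be a random variable in $E$, and let $\mathbb P_n$ be a random, finitely supported probability measure on $\mathfrak X$. Let $k_n\to\infty$ be positive integers.

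**Conditional empirical measure (CEM) assumption.** Given $\mathbf U_n=u$, for almost every $u$, the measure $\mathbb P_n$ is distributed as the empirical measure of $k_n$ independent draws from $\mathbf P_u$.

We assume throughout that (CEM) holds and that $\mathbf U_n\xrightarrow{d}\mathbf U$. Let $E_0$ be the support of the law of $\mathbf U$. Since $E$ is separable, $\mathbf U\in E_0$ almost surely. The continuous mapping theorem therefore gives

$$\mathbb E\,\psi(\mathbf U_n)\to\mathbb E\,\psi(\mathbf U)\tag{1}$$

for every bounded Borel $\psi:E\to\mathbb R$ that is continuous at each point of $E_0$.

### 1.2 The indexing class

Let $\mathcal F$ be a nonempty class of measurable real functions on $\mathfrak X$. We assume that it is pointwise measurable: there is a countable $\check{\mathcal F}\subset\mathcal F$ such that each $f\in\mathcal F$ is the pointwise limit of a sequence in $\check{\mathcal F}$. The envelope $F:=1\vee\sup_{f\in\mathcal F}|f|$ is then measurable. For $t>0$ put

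$$N(t):=\sup_Q N\big(t\|F\|_{Q,2},\mathcal F,\|\cdot\|_{Q,2}\big).$$

The supremum runs over the probability measures with $Q(F^2)<\infty$, and $N(r,\mathcal F,\|\cdot\|)$ is the least number of closed balls of radius $r$ that cover $\mathcal F$. We also need the class

$$\mathcal G:=\mathcal F\cup\{f^2:f\in\mathcal F\}\cup\{(f-g)^2:f,g\in\mathcal F\}.$$

### 1.3 The Donsker theorem

The process under study is

$$\mathbb G_n(f):=\sqrt{k_n}\,\big(\mathbb P_n(f)-\mathbf P_{\mathbf U_n}(f)\big),\qquad f\in\mathcal F.$$

Its limit is the mixture $\mathbb G_{\mathbf P_{\mathbf U}}$ of Brownian bridges (see [14] and [15, Section 2.3]), whose finite dimensional laws are given by

$$\mathbb E\exp\Big(\mathrm i\sum_{j=1}^p t_j\,\mathbb G_{\mathbf P_{\mathbf U}}(f_j)\Big)=\mathbb E\exp\Big(-\frac12\operatorname{Var}_{\mathbf P_{\mathbf U}}\Big(\sum_{j=1}^p t_jf_j\Big)\Big).\tag{2}$$

Weak convergence in the space $\ell^\infty(\mathcal F)$ of bounded real maps on $\mathcal F$ is meant in the sense of Hoffmann-Jørgensen.

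**Theorem 1 (a Donsker theorem)** *In the above setting, let $\mathbf P_u(F^2)<\infty$ for all $u\in E$, and let*

$$\int_0^1\sqrt{\log 2N(t)}\,dt<\infty.\tag{3}$$

*Suppose that, for some positive numbers $M_n=o(\sqrt{k_n})$,*

$$B_n:=\mathbf P_{\mathbf U_n}(F^2)=O_{\Pr}(1),\qquad T_n:=\mathbf P_{\mathbf U_n}\big(F^2\mathbf 1_{\{F>M_n\}}\big)=o_{\Pr}(1).\tag{4}$$

*Suppose finally that*

$$\lim_{u'\to u}\|\mathbf P_{u'}-\mathbf P_u\|_{\mathcal G}=0\quad\text{for every }u\in E_0.\tag{5}$$

*Then $\mathbb G_{\mathbf P_{\mathbf U}}$ has a tight Borel version in $\ell^\infty(\mathcal F)$, and $\mathbb G_n\xrightarrow{d}\mathbb G_{\mathbf P_{\mathbf U}}$ in that space.*

**Remark 1:** This statement contains [1, Theorem 2], where $k_n\to\infty$ is implicit. The entropy integral there is written over $(0,\infty)$. Its integrand is eventually constant, so its finiteness has to be read as (3). In place of (4), that theorem assumes

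$$\lim_{M\to\infty}\ \limsup_{n\to\infty}\ \mathbf P_{\mathbf U_n}\big(F^2\mathbf 1_{\{F>M\}}\big)=0,$$

with the upper limit taken in probability. This implies (4) with $M_n=k_n^{1/4}$. Indeed, for fixed $M$ and large $n$, both $B_n-M^2$ and $T_n$ are at most $\mathbf P_{\mathbf U_n}(F^2\mathbf 1_{\{F>M\}})$. The Glivenko–Cantelli and bootstrap theorems of [1] are neither used nor reproved here.

**Remark 2:** The proof below has one lemma, and it dispenses with the following parts of the original argument.

- The Glivenko–Cantelli theorem for the squared increments disappears, together with its explicit bound and the measurability of random covering numbers [1, Theorem 1, Lemmas 3.3 and 3.4]. So does the splitting into good and bad samples in [1, Lemma 3.6].
- The compactness argument [1, Lemma 3.7] is replaced by the choice of one deterministic $L^2$ semimetric.
- The multivariate normal approximation of Ray and van der Vaart [10] is replaced by the Taylor expansion from the usual proof of Lindeberg's theorem.

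One could also reduce the problem to deterministic sequences $(u_n)$ and quote a functional limit theorem for varying laws, such as that of [11]. This leaves the obstacle inside the quoted theorem. The textbook proofs under uniform entropy [12, Sections 2.5.1, 2.8 and 2.11.1] again treat the squares by a separate argument. We quote no result that involves entropy.

**Remark 3:** Symmetrization followed by chaining is the classical method of [7, 8]. The idea of bounding the supremum and the empirical radius in terms of each other comes from the local maximal inequalities of Giné and Koltchinskii [6], van der Vaart and Wellner [13], and Chernozhukov, Chetverikov and Kato [2]. These are the closest predecessors of Lemma 2.1, and they give rates, which we do not seek. In [13, Theorem 2.1] and [2], the squares are handled by a further symmetrization and the contraction principle, after which a nonlinear inequality has to be solved. Placing the truncated squares inside the class, and linearizing, avoids these steps. The semimetric of Step 2 uses the familiar device of mixing a dense sequence of measures. It supplies a property similar to the one assumed in [15, condition (20)].

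## 2 Proofs related to Section 1

For independent $X_1,\dots,X_k$ with law $P$, and independent uniform signs $\xi_1,\dots,\xi_k$ that are independent of the sample, write

$$P_k:=\frac1k\sum_{i=1}^k\delta_{X_i},\qquad \mathbb G_{k,P}:=\sqrt k\,(P_k-P),\qquad R(h):=\frac1{\sqrt k}\sum_{i=1}^k\xi_ih(X_i).$$

The symbol $\mathbb E_\xi$ denotes expectation over the signs only.

### 2.1 Measurability and three classical facts

By truncation, $\mathbb G_n(h)$ is a jointly measurable function of $(\mathbb P_n,\mathbf U_n)$ for each $h$ in the linear span of $\mathcal F$. Hence, by (CEM), any countable family of these variables has, given $\mathbf U_n=u$, the law of the corresponding family $\mathbb G_{k_n,\mathbf P_u}(h)$. We condition only on this basis. Also $\mathbb P_n(F)<\infty$ almost surely, and we discard the exceptional event, so that $\mathbb G_n$ takes its values in $\ell^\infty(\mathcal F)$.

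We use the following facts.

**(A) Symmetrization** [12, Lemma 2.3.1]. For a countable class $\mathcal H$ of measurable functions with a $P$-integrable envelope,

$$\mathbb E\|\mathbb G_{k,P}\|_{\mathcal H}\le2\,\mathbb E\|R\|_{\mathcal H}.$$

**(B) Finite subgaussian maxima** [3, Lemma 2.2]. For a fixed sample and any functions $h_1,\dots,h_m$,

$$\mathbb E_\xi\max_{i\le m}|R(h_i)|\le\sqrt{2\log 2m}\ \max_{i\le m}\|h_i\|_{P_k,2}.$$

**(C) Weak convergence** [12, Theorems 1.5.4 and 1.5.7]. Let $W_n$ be processes with bounded paths on a totally bounded semimetric space $(\mathcal F,\rho)$. Suppose that their finite dimensional laws converge and that, for each $\eta>0$,

$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\,{\Pr}^*\Big(\sup_{\rho(f,g)<\delta}|W_n(f)-W_n(g)|>\eta\Big)=0.$$

Then $W_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight Borel law, whose marginals are the limiting finite dimensional laws.

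### 2.2 A bound that is explicit in $P$

**Lemma 2.1** *Assume (3). For each $\epsilon>0$ there is a constant $K\in(0,\infty)$, depending only on $\epsilon$ and $N(\cdot)$, such that*

$$\mathbb E\|\mathbb G_{k,P}\|_{\mathcal H}\le\epsilon\,P(F^2)+K\sup_{h\in\mathcal H}P(h^2)+K\,P\big(F^2\mathbf 1_{\{F>M\}}\big)\tag{6}$$

*whenever $\emptyset\ne\mathcal H\subset\{f-g:f,g\in\check{\mathcal F}\}$, $P(F^2)<\infty$ and $0<M\le\sqrt k/K$.*

**Proof:** The function $\phi(t):=\min\{t^2/(4M),M\}$ is 1-Lipschitz and vanishes at $0$, so $|\phi(t)|\le|t|$. Put

$$\mathcal H':=\mathcal H\cup\{\phi\circ h:h\in\mathcal H\},\qquad Z:=\|\mathbb G_{k,P}\|_{\mathcal H'},$$

$$S:=\sup_{h\in\mathcal H}P_k(h^2)=\sup_{h\in\mathcal H'}P_k(h^2).$$

The class $\mathcal H'$ is countable with envelope $2F$, so $\mathbb EZ<\infty$.

*Bounding $S$ by $Z$.* Every $h\in\mathcal H$ satisfies $|h|\le2F$, and hence

$$4M\,\phi\circ h\ \le\ h^2\ \le\ 4M\,\phi\circ h+4F^2\mathbf 1_{\{F>M\}}.$$

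Since $P_k(\phi\circ h)\le P(\phi\circ h)+Z/\sqrt k$, it follows that

$$S\le\sup_{h\in\mathcal H}P(h^2)+\frac{4M}{\sqrt k}\,Z+4P_k\big(F^2\mathbf 1_{\{F>M\}}\big).\tag{7}$$

*Bounding $Z$ by $S$.* For $j\ge0$ write $N_j:=N(2^{-j})$ and $a_j:=\sqrt{2\log(8N_j^4)}$. As $N(\cdot)$ is nonincreasing, (3) gives $\sum_j2^{-j}a_j<\infty$. Choose $\ell$ such that $12\sum_{j>\ell}2^{-j}a_j\le\epsilon/8$, and set $K:=32a_\ell^2/\epsilon$.

Fix a sample for which $b:=\|F\|_{P_k,2}$ is finite, and measure distances in $L^2(P_k)$. The class $\mathcal F$ is covered by $N_j$ sets of diameter at most $2\cdot2^{-j}b$. Taking differences, and then their images under $\phi$, covers $\mathcal H'$ by $2N_j^2$ sets of diameter at most $4\cdot2^{-j}b$. So there are maps $\pi_j:\mathcal H'\to\mathcal H'$, taking at most $2N_j^2$ values, with

$$\|h-\pi_jh\|_{P_k,2}\le4\cdot2^{-j}b.$$

Because $|R(h-\pi_jh)|\le\sqrt k\,\|h-\pi_jh\|_{P_k,2}\to0$, we have

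$$R(h)=R(\pi_\ell h)+\sum_{j>\ell}R(\pi_jh-\pi_{j-1}h).$$

Each $\pi_\ell h$ has norm at most $\sqrt S$. The difference $\pi_jh-\pi_{j-1}h$ takes at most $4N_j^4$ values, each of norm at most $12\cdot2^{-j}b$. By (B) and the inequality $x\le\epsilon/8+2x^2/\epsilon$,

$$\mathbb E_\xi\|R\|_{\mathcal H'}\le a_\ell\sqrt S+\frac\epsilon8\,b\le\frac K{16}\,S+\frac\epsilon4\,P_k(F^2),$$

where we also used $1\le b\le b^2$. The two ends of this display are measurable functions of the sample, however the $\pi_j$ were chosen. Integrating and applying (A) yields

$$\mathbb EZ\le\frac\epsilon2\,P(F^2)+\frac K8\,\mathbb ES.\tag{8}$$

Now insert (7) into (8). Since $KM/\sqrt k\le1$,

$$\mathbb EZ\le\frac\epsilon2\,P(F^2)+\frac K8\sup_{h\in\mathcal H}P(h^2)+\frac12\,\mathbb EZ+\frac K2\,P\big(F^2\mathbf 1_{\{F>M\}}\big).$$

Subtracting $\frac12\mathbb EZ$ proves (6), as $\|\mathbb G_{k,P}\|_{\mathcal H}\le Z$. $\square$

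### 2.3 Proof of Theorem 1

**Step 1: Finite dimensional convergence**

Let $g=\sum_{j\le p}t_jf_j$ with $f_j\in\mathcal F$, and let $c:=\sum_j|t_j|$. For $P$ with $P(F^2)<\infty$, put

$$Y:=g-P(g),\qquad v:=P(Y^2)\le c^2P(F^2),\qquad a:=2cP(F^2).$$

Then $|Y|\le aF$, because $F\ge1$. Apply $|e^{\mathrm iy}-1-\mathrm iy+y^2/2|\le\min(y^2,|y|^3)$ to $y=Y/\sqrt k$, using the first bound on $\{F>M\}$ and the second on $\{F\le M\}$. This gives

$$k\,\Big|P\big(e^{\mathrm iY/\sqrt k}\big)-1+\frac v{2k}\Big|\le a^2P\big(F^2\mathbf 1_{\{F>M\}}\big)+\frac{avM}{\sqrt k}.$$

Moreover $k\,|e^{-v/(2k)}-1+v/(2k)|\le v^2/k$, and $|z^k-w^k|\le k|z-w|$ when $|z|,|w|\le1$. Therefore

$$\Big|\mathbb E\,e^{\mathrm i\mathbb G_{k,P}(g)}-e^{-v/2}\Big|\le a^2P\big(F^2\mathbf 1_{\{F>M\}}\big)+\frac{avM}{\sqrt k}+\frac{v^2}k.\tag{9}$$

Evaluate (9) at $(P,k,M)=(\mathbf P_{\mathbf U_n},k_n,M_n)$. The right side tends to $0$ in probability by (4), and the left side is at most $2$. Writing $v(u):=\operatorname{Var}_{\mathbf P_u}(g)$, we obtain from (CEM) and bounded convergence that

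$$\mathbb E\,e^{\mathrm i\mathbb G_n(g)}-\mathbb E\,e^{-v(\mathbf U_n)/2}\to0.$$

Since $2f_if_j=f_i^2+f_j^2-(f_i-f_j)^2$, the function $v(u)$ is a polynomial in finitely many $\mathbf P_u(h)$ with $h\in\mathcal G$. It is thus Borel, and continuous at each point of $E_0$ by (5). Now (1) gives $\mathbb E\,e^{\mathrm i\mathbb G_n(g)}\to\mathbb E\,e^{-v(\mathbf U)/2}$. By Lévy's continuity theorem, the finite dimensional laws of $\mathbb G_n$ converge to those in (2).

**Step 2: Asymptotic tightness**

Take a sequence $(u_j)_{j\ge1}$ that is dense in $E_0$, with repetitions allowed. Take weights $c_j>0$ that sum to $1$ and are proportional to $2^{-j}/\mathbf P_{u_j}(F^2)$. Put

$$\mu:=\sum_{j\ge1}c_j\mathbf P_{u_j},\qquad\rho(f,g):=\|f-g\|_{\mu,2}.$$

Then $\mu(F^2)<\infty$, so $(\mathcal F,\rho)$ is totally bounded by (3). For $\delta>0$ define

$$\mathcal H_\delta:=\{f-g:f,g\in\check{\mathcal F},\ \rho(f,g)<\delta\},\qquad r_\delta(u):=\sup_{h\in\mathcal H_\delta}\mathbf P_u(h^2).$$

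If $f_m\in\check{\mathcal F}$ and $f_m\to f$ pointwise, dominated convergence gives $\rho(f_m,f)\to0$ and $\mathbb G_n(f_m)\to\mathbb G_n(f)$. Hence

$$\sup_{f,g\in\mathcal F,\ \rho(f,g)<\delta}|\mathbb G_n(f)-\mathbb G_n(g)|=\|\mathbb G_n\|_{\mathcal H_\delta}.\tag{10}$$

The function $r_\delta$ is finite and Borel, and $|r_\delta(u)-r_\delta(u')|\le\|\mathbf P_u-\mathbf P_{u'}\|_{\mathcal G}$. By (5), it is continuous at each point of $E_0$. Since $c_j\mathbf P_{u_j}\le\mu$, we also have, for every $j$,

$$r_\delta(u)\le\delta^2/c_j+\|\mathbf P_u-\mathbf P_{u_j}\|_{\mathcal G}.$$

When $u\in E_0$, the last term can be made arbitrarily small by the choice of $j$. Consequently

$$\lim_{\delta\downarrow0}r_\delta(u)=0\quad\text{for every }u\in E_0.\tag{11}$$

Fix $\epsilon>0$ and take $K$ from Lemma 2.1. For large $n$ we have $M_n\le\sqrt{k_n}/K$, and then (CEM) and (6) give, almost surely,

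$$\mathbb E\big(1\wedge\|\mathbb G_n\|_{\mathcal H_\delta}\,\big|\,\mathbf U_n\big)\le(1\wedge\epsilon B_n)+\big(1\wedge Kr_\delta(\mathbf U_n)\big)+(1\wedge KT_n).$$

Take expectations, and use (1) for the second term and (4) for the third:

$$\limsup_{n\to\infty}\mathbb E\big(1\wedge\|\mathbb G_n\|_{\mathcal H_\delta}\big)\le\limsup_{n\to\infty}\mathbb E(1\wedge\epsilon B_n)+\mathbb E\big(1\wedge Kr_\delta(\mathbf U)\big).$$

As $\delta\downarrow0$, the last term vanishes by (11) and bounded convergence. As $\epsilon\downarrow0$, the remaining term vanishes because $B_n=O_{\Pr}(1)$. Thus

$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathbb E\big(1\wedge\|\mathbb G_n\|_{\mathcal H_\delta}\big)=0.$$

By (10) and Markov's inequality, the oscillation condition of (C) holds. Together with Step 1, this shows that $\mathbb G_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight Borel law with marginals (2), which proves both assertions of Theorem 1. $\square$
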